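\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{\bf When over-calibration reduces the variance\\ of generalized entropy calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calibrating on variables that do not predict the study variable is generally expected to inflate the variance. We show that in voluntary samples it can lower the variance, even if the added variables are coin flips. For a general entropy and any sub-Gaussian noise law, we find the leading effect of $k$ noise variables in a sample of size $n$. For raking with normal covariates, the effect is a reduction whenever the Kish design effect exceeds $2.358$. In the power family of entropies, only two members never gain from noise at this order: the squared loss, and empirical likelihood when the sampling fraction is at most $1/3$. The gain can be large. A suitable number of noise variables brings every nonnegative calibration method within a logarithmic factor of the smallest attainable design effect. In the normal case it lowers the design effect of raking from $d$ to the optimal order $\sqrt{d\log d}$.
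\end{abstract}

\section{Introduction}

Voluntary samples are usually weighted to match known population totals, and the analyst must decide which totals to use. Kwon, Kim and Qiu (2024b) study generalized entropy calibration (GEC), which minimizes a convex function of the weights under such constraints. They point out that irrelevant covariates may inflate the weights, particularly for the squared loss, and conclude that the model variance is smallest when only the relevant covariates are used. The same reasoning supports their two-step estimator. We call this conclusion the \emph{over-calibration principle}. It is exact for the squared loss, because that entropy is the variance. We ask whether it holds for the other entropies in the case that seems safest, where the added covariates are pure noise.

Earlier work falls into two groups. The first concerns the cost of extra variables. For probability samples, this cost is studied by Silva and Skinner (1997), Cardot et al.\ (2017) and Chauvet and Goga (2022). There the design weights are nearly calibrated already, and with a fixed number of variables all smooth entropies agree with the squared loss to first order (Deville and S\"arndal, 1992). The higher-order expansions of Newey and Smith (2004) are likewise taken where the moment conditions hold before reweighting. Brookhart et al.\ (2006) and Shortreed and Ertefaie (2017) describe the cost of variables that predict selection but not the outcome. Yang et al.\ (2026) derive the high-dimensional risk of ridge-augmented balancing weights.

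The second group shows that noise predictors can improve least squares prediction (Kobak et al., 2020; Liao et al., 2023). That gain comes from shrinking the coefficients when there are more predictors than observations. In our problem there are fewer variables than observations, every estimator is exactly model-unbiased, and least squares can only lose.

In this paper, we show that the principle is false for most entropies in use, including raking, also known as entropy balancing (Hainmueller, 2012). We compute the constant that replaces $1$ in the familiar inflation factor $1+k/n$, and find that it can be negative. We then determine which of the entropies in Table~1 of Kwon et al.\ (2024b) obey the principle, and bound the variance that noise can achieve. To our knowledge, this reversal has not been described before. The proofs use the leave-one-out method (El Karoui et al., 2013), the small-ball method (Mendelson, 2015), and the fact that a random subspace contains no highly concentrated vector (Kashin, 1977; Garnaev and Gluskin, 1984).

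Section 2 gives the setup. Section 3 derives the effect of noise variables, Section 4 classifies the entropies, and Section 5 treats the size of the gain. Section 6 concludes. Proofs of the theorems are in the Appendix.

\section{Basic setup}

Let $S$ be a sample of size $n$ from $U=\{1,\dots,N\}$, and let $f_n=n/N<1$. Each unit has a covariate $x_i\in\mathbb R^p$ with first coordinate $1$, and a vector $z_i\in\mathbb R^k$ of \emph{noise variables}. The entries $z_{ij}$, $i\in U$, are independent draws from a fixed sub-Gaussian law with mean $0$ and variance $1$. They are independent of $S$ and of all the $x_i$. The outcome model is
\begin{equation}\label{or}
y_i=x_i^\top\beta+e_i ,
\end{equation}
where, given $S$ and all the $x_i$ and $z_i$, the errors are uncorrelated with mean $0$ and variance $\sigma^2$.

We scale the weights to have mean one, and estimate $Y=\sum_U y_i$ by $\widehat Y_w=(N/n)\sum_S w_iy_i$. The two sets of calibration constraints are
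\begin{align}
\frac1n\sum_{i\in S}w_ix_i&=\frac1N\sum_{i\in U}x_i=:\tau_n,\label{cx}\\
\frac1n\sum_{i\in S}w_iz_i&=\frac1N\sum_{i\in U}z_i.\label{cz}
\end{align}
If the weights satisfy \eqref{cx} and do not depend on the outcomes, then $\widehat Y_w-Y$ has conditional mean zero and conditional variance $\sigma^2N^2v(w)/n$, where
\[
v(w)=d(w)-f_n,\qquad d(w)=\frac1n\sum_{i\in S}w_i^2 .
\]
Here $d(w)$ is the design effect of Kish (1965), and $n/d(w)$ is the effective sample size.

Let $G$ be a $C^4$ function with $G''>0$ on an open interval containing $1$. Put $g=G'$, $h=g^{-1}$ and $q=1/G''$. If $w=h(\nu)$, then $h'(\nu)=q(w)$ and $h''(\nu)=q(w)q'(w)$. We compare two minimizers of $\sum_SG(w_i)$:
\[
w^0\ \text{ under \eqref{cx}},\qquad\qquad \hat w\ \text{ under \eqref{cx} and \eqref{cz}}.
\]
The power (R\'enyi) family has $q(w)=w^{1-\alpha}$. The values $\alpha=1,0,-1/2,-1$ give the squared loss, raking (Kullback--Leibler), the Hellinger distance and empirical likelihood. These methods are unaffected by the scaling of the weights. For other entropies we regard $G$ as fixed on the scale of $w$. Thus, for a constant sampling fraction $f$, the shifted Kullback--Leibler entropy has $q(w)=w-f$, and the cross entropy of Kwon et al.\ (2024a) has $q(w)=w(w-f)$.

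\begin{remark}
Without independence, the principle is easy to defeat. If $w'$ is any calibrated vector in the domain of $G$, adding the covariate $g(w_i')$ with a suitable total makes $w'$ the solution. This is the mechanism of the debiasing constraint of Kwon et al.\ (2024a). Noise variables carry no such information.
\end{remark}

\begin{remark}
If the two-step method of Kwon et al.\ (2024b) uses $x$ and $G$ in both steps, its debiasing covariate is linear in $x$ and it returns $w^0$. So we are also comparing that two-step estimator with one-step calibration on all covariates.
\end{remark}

\section{The effect of noise variables}

We let $n\to\infty$ with $p$ fixed, under the following conditions.
\begin{description}
\item[(A1)] Given $S$, the sampled $x_i$ are independent with a fixed law $P$. Under $P$, $E(xx^\top)$ is nonsingular and $Ee^{t\|x\|}<\infty$ for all $t$. Also $\tau_n\to\tau$ in probability and $f_n\to f\in[0,1)$.
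\item[(A2)] For some $\lambda_0$, the weight $W=h(x^\top\lambda_0)$ satisfies $E(Wx)=\tau$.
\end{description}
No propensity score model is assumed. Expectations of functions of $x$ refer to $P$, and inside them $q$ and $q'$ are evaluated at $W$. Let $d_0=E(W^2)$, and let
\[
r=W-x^\top\{E(qxx^\top)\}^{-1}E(qxW).
\]
This is the residual from the weighted regression that is dual to GEC (Kwon et al., 2024b, Theorem 1), with the weight itself as the response. Define
\begin{equation}\label{D}
D=\frac{d_0-f}{(Eq)^2}\,\big\{E(q^2)+E(qq'r)\big\}-\frac{2E(qr^2)}{Eq}.
\end{equation}

\begin{theorem}\label{t1}
Assume (A1), (A2), $k\to\infty$, and one of the following.
\begin{enumerate}
\item[(a)] The function $h$ is defined on $\mathbb R$, is bounded below, and satisfies $|h^{(j)}(\nu)|\le C(1+e^{\nu})$ for $0\le j\le3$; and $k=o(n)$.
\item[(b)] The covariate $x$ is bounded, $x^\top\lambda_0$ lies in a compact subset of the domain of $h$, and $k\log n=o(n)$.
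\end{enumerate}
Then $w^0$ and $\hat w$ exist with probability tending to one, $v(w^0)\to d_0-f$ in probability, and
\[
v(\hat w)=v(w^0)+\frac kn\,\{D+o_p(1)\}.
\]
\end{theorem}

Case (a) covers raking and the shifted Kullback--Leibler entropy, and case (b) covers every smooth entropy. The constant $D$ does not depend on the noise law. Its sample version can be computed from $w^0$ and the sampled covariates.

In case (a), the theorem also describes $k=\lfloor\kappa n\rfloor$ for small fixed $\kappa$. Given $\eta>0$, for all sufficiently small $\kappa>0$ and then all large $n$, the weights exist and $|v(\hat w)-v(w^0)-\kappa D|\le\eta\kappa$ with probability at least $1-\eta$. Otherwise a diagonal sequence would contradict the theorem. Hence $D<0$ gives a reduction of the variance by a fixed proportion.

For the squared loss, and for any entropy when $W\equiv1$, we have $r=0$ and $D=d_0-f$. This is the usual factor $1+k/n$. The negative term in \eqref{D} needs both selection bias and a nonquadratic entropy. It arises because the weighted imbalance of a noise variable comes largely from the heavy units, so that removing the imbalance tends to lower their weights. The constraints \eqref{cx} undo the part of this change that is explained by $x$, and the part $r$ remains.

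\begin{corollary}\label{c1}
For raking, $D=d_0(d_0-f)-2E(Wr^2)$.
\begin{enumerate}
\item[(i)] Let the nonconstant covariates be normal under $P$, and let their population mean be at Mahalanobis distance $\Delta$ from their mean under $P$. Then $d_0=e^{\Delta^2}$ and
\[
D=d_0^2\,(3+2\log d_0-2d_0-f/d_0).
\]
Thus $D<0$ whenever $d_0$ exceeds the root $d^\dagger\approx2.358$ of $d-\log d=3/2$, $d>1$. For $f=0$ this condition is also necessary.
\item[(ii)] Let $x$ code $J$ categorical margins that are independent under $P$, so that $W=\prod_jW_j$. Let $\varrho_j$ be the squared coefficient of variation of $W_j$ under the law $W\,dP$. Then $D<0$ if and only if
\[
\prod_{j}(1+\varrho_j)-1-\sum_j\varrho_j>\tfrac12(1-f/d_0).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Here $q=W$, $q'=1$, $Eq=1$ and $E(qr)=0$, which gives the first formula. Under $W\,dP$, the variable $W$ has mean $d_0$, and $E(Wr^2)$ is its residual variance after regression on $x$. In (i), $W=d_0\exp(\Delta X-\Delta^2/2)$, where $X$ is linear in $x$ and standard normal under this law. The variance is $d_0^2(d_0-1)$, of which $x$ explains $d_0^2\Delta^2$. In (ii), the margins stay independent under $W\,dP$. The variance is $d_0^2\{\prod_j(1+\varrho_j)-1\}$, and the additive projection has variance $d_0^2\sum_j\varrho_j$.
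\end{proof}

Table~\ref{tab} evaluates these formulas. With four binary margins that are split $80/20$ in the sample and $50/50$ in the population, raking on $k$ coin flips multiplies the variance by about $1-5.7k/n$. This example is compatible with selection probabilities proportional to $1/W$, so the reversal occurs even when both working models of GEC are correct.

\begin{table}[ht]
\centering
\begin{tabular}{llrrrrr}
\toprule
Normal covariates & $d_0$ & 1 & 2 & 3 & 4 & 5\\
 & $D/d_0$ & 1.00 & 0.77 & $-2.41$ & $-8.91$ & $-18.91$\\
\midrule
Binary margins, & $J$ & 1 & 2 & 3 & 4 & 5\\
$80/20$ to $50/50$ & $d_0$ & 1.56 & 2.44 & 3.81 & 5.96 & 9.31\\
 & $D/d_0$ & 1.56 & 1.81 & 0.49 & $-5.73$ & $-25.19$\\
\bottomrule
\end{tabular}
\caption{Values from Corollary~\ref{c1} with $f=0$. To first order, $k$ noise variables multiply the variance of raking by $1+(D/d_0)k/n$.}
\label{tab}
\end{table}

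\section{Which entropies obey the principle}

We say that $G$ \emph{obeys the principle} at sampling fraction $f$ if $D\ge0$ for every $p$ and every pair $(P,\tau)$ allowed in Theorem~\ref{t1}(b). Each such pair arises from some population, since the covariates outside the sample are unrestricted.

\begin{theorem}\label{t2}
Let $0\le f<1$.
\begin{enumerate}
\item[(i)] The squared loss and the cross entropy obey the principle.
\item[(ii)] Empirical likelihood obeys the principle if and only if $f\le1/3$.
\item[(iii)] If $q(w)\to\infty$ and $q'(w)=o(w)$ as $w\to\infty$, then $G$ violates the principle, already for one covariate with three values.
\item[(iv)] Every power entropy with $\alpha\ne\pm1$ violates the principle.
\end{enumerate}
\end{theorem}

Part (iii) includes raking, the shifted Kullback--Leibler entropy and the Hellinger distance. The theorem therefore decides every entry of Table~1 in Kwon et al.\ (2024b). For the cross entropy, and for empirical likelihood at $f=0$, the two terms of \eqref{D} that involve $r$ cancel exactly. This parallels the cancellation in the bias of empirical likelihood found by Newey and Smith (2004).

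\section{The size of the gain}

Theorem~\ref{t1} describes a small proportion of noise variables. The next result covers larger proportions. It holds for a fixed sample and makes no distributional assumption on the $x_i$.

\begin{theorem}\label{t3}
There are constants $c,C>0$, depending only on the noise law, with the following property. Fix $S$ and the $x_i$. Let $w^*$ be any positive vector satisfying \eqref{cx}, and let $n_*=n/d(w^*)$. If $k\ge1$ and $p+k\le cn_*$, then with probability at least $1-Ce^{-ck}$,
\begin{enumerate}
\item[(i)] some positive vector satisfies \eqref{cx} and \eqref{cz};
\item[(ii)] every nonnegative vector $w$ satisfying \eqref{cx} and \eqref{cz} has
\[
d(w)\le C\,\frac nk\log\frac{en}{k}.
\]
\end{enumerate}
\end{theorem}

Part (ii) is a form of the Kashin--Garnaev--Gluskin bound. Part (i) shows that it can be used with $k$ of the order of the best effective sample size. By (i) and compactness, $\hat w$ exists for every power entropy restricted to nonnegative weights. If $p\le cn_*/2$ and $k=\lfloor cn_*/2\rfloor$, all these entropies simultaneously satisfy
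\begin{equation}\label{oracle}
d(\hat w)\le C'\,d(w^*)\log\{e\,d(w^*)\},
\end{equation}
however large $d(w^0)$ may be.

Noise can therefore improve the rate of convergence. Let one covariate equal $-1$ on $m$ sampled units, $1$ on another $m$, and $L=1+4\log n$ on the last, where $n=2m+1$ is large. Let its population mean be $1/2$. Raking has a slope $\lambda>0$ and gives the last unit a share $\pi$ of the total weight, where
\[
(1-\pi)\tanh\lambda+\pi L=1/2 .
\]
Since $\pi\le1/2$, we have $e^{\lambda L}\le ne^\lambda$, so $\lambda\le1/4$ and $\pi\ge1/(4L)$. The effective sample size is thus at most $16L^2$. On the other hand, there are calibrated weights close to $1/2$, $3/2$ and $1$ on the three groups. By \eqref{oracle}, noise variables lower the standard error of $\widehat Y/N$ from at least order $1/\log n$ to order $n^{-1/2}$.

In the normal case the logarithm in \eqref{oracle} can be removed.

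\begin{theorem}\label{t4}
Assume (A1), with normal covariates as in Corollary~\ref{c1}(i), a fixed $\Delta\ge2$, and normal noise. Let $d_0=e^{\Delta^2}$ and $d_*=\sqrt{d_0\log d_0}$. There are absolute constants $c,c',C>0$ such that, with probability tending to one,
\begin{enumerate}
\item[(i)] every nonnegative vector satisfying \eqref{cx} has $d(w)\ge c'd_*$;
\item[(ii)] for $k=\lfloor cn/d_*\rfloor$, positive solutions of \eqref{cx} and \eqref{cz} exist, and every nonnegative solution has $d(w)\le Cd_*$.
\end{enumerate}
\end{theorem}

Raking without noise has $d(w^0)\to d_0$. With noise, its design effect has the order $\sqrt{d_0\log d_0}$, which no nonnegative calibration weights can improve.

\section{Concluding remark}

Whether an irrelevant calibration variable is costly depends on the entropy and on the amount of selection bias. Dropping pure noise cannot increase the model variance of regression weights, but it can increase that of raking weights in a voluntary sample. The constant $D$ gives the direction of the effect.

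We do not propose adding noise in practice. If model \eqref{or} is trusted, one can minimize the variance directly over nonnegative weights (Zubizarreta, 2015). Our comparisons also assume that model, and we make no claim that $\hat w$ keeps the protection given by a correct propensity score model when $k$ is large. Two questions remain open here: whether the logarithm in \eqref{oracle} is needed for some samples when $k$ is chosen optimally, and whether Theorem~\ref{t1}(b) extends to all $k=o(n)$.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Constants may change from line to line. Unmarked sums run over $S$. Write $a_i=(x_i^\top,z_i^\top)^\top$, and let $A$ be the $k\times N$ matrix with columns $z_i$. For $w$ with mean one, define $u(w)\in\mathbb R^N$ by $u_i=w_i-f_n$ on $S$ and $u_i=-f_n$ off $S$. Then \eqref{cz} reads $Au(w)=0$, and $\|u(w)\|^2=n\,v(w)$.

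We use four standard facts. In them, $\xi\in\mathbb R^N$ and $\gamma\in\mathbb R^k$ are independent standard normal vectors.
\begin{description}
\item[(F1)] For fixed numbers $b_i$ and $k\le n$, with probability at least $1-2e^{-k}$,
\[
\Big\|\sum b_i(z_iz_i^\top-I)\Big\|\le C\sqrt{nk}\,\max_i|b_i| .
\]
This is Bernstein's inequality on a net of the sphere (Vershynin, 2018, Section 4.6).
\item[(F2)] For independent points $a_i$, fixed numbers $b_i$, and a class $\mathcal H$ of VC dimension $V\ge1$, with probability at least $1-e^{-t^2}$,
\[
\sup_{H\in\mathcal H}\Big|\sum b_i\{1(a_i\in H)-\Pr(a_i\in H)\}\Big|\le C(\sqrt V+t)\|b\| .
\]
This follows from symmetrization, Dudley's bound for the measure proportional to $b_i^2$, and the bounded differences inequality (see Vershynin, 2018, Section 8.3).
\item[(F3)] If $T$ lies in the unit ball of $\mathbb R^N$, then with probability at least $1-2e^{-t^2}$ (Liaw et al., 2017),
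\[
\sup_{u\in T}\big|\|Au\|-\sqrt k\|u\|\big|\le C\Big(E\sup_{u\in T}|\xi^\top u|+t\Big).
\]
\item[(F4)] If $A$ is Gaussian and $T\subset\mathbb R^N$ is compact, then
\[
\Pr(Au=0\text{ for some }u\in T)\le2\Pr(\xi^\top u\ge\|\gamma\|\|u\|\text{ for some }u\in T).
\]
This is the comparison of Gordon (1988), in the form of Thrampoulidis et al.\ (2014, Theorem II.1(i)), applied to $\min_T\|Au\|$ with the level decreasing to zero.
\end{description}

\subsection*{Proof of Theorem \ref{t1}}

Assume (a) first, and put $\eps=\sqrt{k/n}$.

\emph{Step 1: the weights without noise.} Let $\rho'=h$. The convex function $n^{-1}\sum\rho(x_i^\top\lambda)-\tau_n^\top\lambda$ converges pointwise in probability to a strictly convex function minimized at $\lambda_0$. So, with probability tending to one, it has a minimizer $\hat\lambda$, and $\hat\lambda\to\lambda_0$. Put $\nu_i=x_i^\top\hat\lambda$, so that $w_i^0=h(\nu_i)$, and put $q_i=h'(\nu_i)$. Let $r_i$ be the residuals from the $q_i$-weighted regression of $w_i^0$ on $x_i$. These quantities and $h''(\nu_i)$ are bounded by $e^{C(1+\|x_i\|)}$ with probability tending to one. By the uniform law of large numbers, averages of their products converge to the corresponding expectations. In particular $v(w^0)\to d_0-f$.

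Let $s=Au(w^0)$ and $s'=\sum q_ir_iz_i$. Given the $x_i$, the $k$ pairs $(s_j,s_j')/\sqrt n$ are independent, with fourth moments $O_p(1)$. Since $\sum q_ir_ix_i=0$, we have $\sum(w_i^0-f_n)q_ir_i=\sum q_ir_i^2$. Chebyshev's inequality gives
\begin{equation}\label{ss}
\frac{\|s\|^2}{nk}\to d_0-f,\qquad\frac{s^\top s'}{nk}\to E(qr^2),\qquad\frac{\|s'\|^2}{nk}=O_p(1).
\end{equation}

\emph{Step 2: existence.} For $\zeta\in\mathbb R^{p+k}$ define
\begin{align*}
\Psi(\zeta)&=\sum_j\{h(\nu_j+a_j^\top\zeta)-w_j^0\}a_j+(0^\top,s^\top)^\top,\\
\Psi_i(\zeta)&=\Psi(\zeta)-\{h(\nu_i+a_i^\top\zeta)-f_n\}a_i .
\end{align*}
Each is the gradient of a convex function, and $\Psi_i$ does not involve $z_i$. A root $\hat\zeta$ of $\Psi$ gives the solution $\hat w_i=h(\nu_i+a_i^\top\hat\zeta)$.

By (F1) and the law of large numbers, with probability tending to one,
\begin{equation}\label{op}
\Big\|\sum a_ia_i^\top\Big\|\le Cn .
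\end{equation}
For unit vectors $b$, $E(a_i^\top b)^2\ge c$ and $E(a_i^\top b)^4\le C$. By the Paley--Zygmund inequality, there are $c_1,c_2,K>0$ with
\[
\Pr(|a_i^\top b|\ge c_1,\ \|x_i\|\le K)\ge3c_2
\]
for every such $b$. These events form a class of VC dimension $O(p+k)=o(n)$. By (F2), with probability tending to one each of them holds for at least $2c_2n$ units. By \eqref{op}, if $\|\zeta\|\le c_0$ with $c_0$ small, at most $c_2n$ units have $|a_i^\top\zeta|>1$. Since $h'$ is bounded away from zero on compact sets,
\begin{equation}\label{curv}
\sum_{j\ne i}h'(\nu_j+a_j^\top\zeta)a_ja_j^\top\succeq cnI\qquad\text{for all $i$ and all }\|\zeta\|\le c_0 .
\end{equation}

A gradient map with this curvature, whose norm at zero is $M<cc_0n$, has a unique root in the ball, and the root has norm at most $M/(cn)$. Now $\|\Psi(0)\|=\|s\|=O_p(n\eps)$, and
\[
\max_i\|\Psi_i(0)-\Psi(0)\|^2\le\sum(w_i^0-f_n)^2\|a_i\|^2=O_p(nk).
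\]
So $\Psi$ and all the $\Psi_i$ have roots $\hat\zeta$ and $\zeta_i$, with $\|\hat\zeta\|+\max_i\|\zeta_i\|=O_p(\eps)$.

\emph{Step 3: individual weights.} Put $t_i=a_i^\top\hat\zeta$ and $\tilde t_i=a_i^\top\zeta_i$. We have
\[
-(\hat w_i-f_n)a_i=\Psi_i(\hat\zeta)-\Psi_i(\zeta_i)=H_i(\hat\zeta-\zeta_i),
\]
where $H_i\succeq cnI$ is an average of the matrices in \eqref{curv}. Therefore
\begin{equation}\label{loo}
t_i=\tilde t_i-\chi_i(\hat w_i-f_n),\qquad0\le\chi_i\le\|a_i\|^2/(cn).
\end{equation}
Here $\max_i\chi_i=o_p(1)$, because $\max_i\|z_i\|^2=O_p(k+\log n)$ and $\max_i\|x_i\|^2=o_p(n)$. As $h$ is bounded below, $t_i\le\tilde t_i+1$ for all $i$ with probability tending to one. Set
\[
B_i=\exp\{C(1+\|x_i\|)+|\tilde t_i|/\eps\},
\]
with $C$ large. By (a), $|h^{(j)}|\le B_i$ between $\nu_i$ and $\nu_i+t_i$ for $0\le j\le3$. Then \eqref{loo} gives $|t_i|\le\eps B_i(1+C\|a_i\|^2/k)$.

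Fix $L$, and replace $\zeta_i$ by zero unless $\Psi_i$ has exactly one root of norm at most $L\eps$. The modified $\zeta_i$ is independent of $z_i$. For large $L$, with limiting probability close to one, no $\zeta_i$ is changed. Given everything except $z_i$, the modified $|\tilde t_i|/\eps$ is at most $L\|x_i\|$ plus a variable of sub-Gaussian norm at most $CL$. By (A1) and Markov's inequality, for each fixed $m\ge1$,
\begin{equation}\label{mom}
\frac1n\sum\big(B_i^m+|t_i/\eps|^m\big)=O_p(1).
\end{equation}

\emph{Step 4: linearization.} Let $b_i$ depend only on the $x$-data, with $|b_i|\le e^{C(1+\|x_i\|)}$. Split $\hat\zeta$ into blocks $\hat\zeta_x$ and $\hat\zeta_z$. We claim that
\begin{equation}\label{gram}
\frac1n\sum b_it_ia_i=
\begin{pmatrix}(n^{-1}\sum b_ix_ix_i^\top)\,\hat\zeta_x\\ (n^{-1}\sum b_i)\,\hat\zeta_z\end{pmatrix}+O_p(\eps^{3/2})
\end{equation}
in Euclidean norm. Let $b_i^\circ=b_i1(|b_i|\le\eps^{-1/2})$, so that $|b_i-b_i^\circ|\le\eps^{1/2}b_i^2$. By \eqref{op} and \eqref{mom}, replacing $b_i$ by $b_i^\circ$ changes each side by $O_p(\eps^{3/2})$. In the matrix $n^{-1}\sum b_i^\circ a_ia_i^\top$, the off-diagonal block has Frobenius norm $O_p(\eps)$, by its second moment. By (F1), the lower diagonal block is within $O_p(\eps^{1/2})$ of $(n^{-1}\sum b_i^\circ)I$. This proves \eqref{gram}.

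Since $|\hat w_i-w_i^0-q_it_i|\le B_it_i^2$, the equation $\Psi(\hat\zeta)=0$, with \eqref{op} and \eqref{mom}, gives
\[
\frac1n\sum q_it_ia_i=-\frac1n(0^\top,s^\top)^\top+O_p(\eps^2).
\]
Taking $b_i=q_i$ in \eqref{gram}, we obtain
\begin{equation}\label{lin}
\hat\zeta_x=o_p(\eps),\qquad\hat\zeta_z=-\frac{s}{n\,Eq}+o_p(\eps).
\end{equation}

\emph{Step 5: the variance.} Both weight vectors satisfy \eqref{cx}, and $w_i^0-r_i$ is linear in $x_i$. Hence
\[
v(\hat w)-v(w^0)=\frac2n\sum r_i(\hat w_i-w_i^0)+\frac1n\sum(\hat w_i-w_i^0)^2 .
\]
Expand $h$ to second order, and use $\sum q_ir_ix_i=0$ and \eqref{mom}. The right side becomes
\[
\frac2n\,\hat\zeta_z^\top s'+\frac1n\sum\{q_i^2+r_ih''(\nu_i)\}t_i^2+O_p(\eps^3).
\]
Take $b_i=q_i^2+r_ih''(\nu_i)$ in \eqref{gram} and form the inner product with $\hat\zeta$. The middle term is then $\{E(q^2)+E(qq'r)\}\|\hat\zeta_z\|^2+o_p(\eps^2)$. Substituting \eqref{lin} and \eqref{ss} gives $\eps^2\{D+o_p(1)\}$.

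\emph{Case (b).} Choose a compact interval $\mathcal I$ in the domain of $h$ whose interior contains the support of $x^\top\lambda_0$. Outside $\mathcal I$, replace $h$ so that it becomes a bounded $C^3$ function on $\mathbb R$ with bounded derivatives and $h'>0$. Case (a) applies to the new function, with the same $D$. A union bound in Step 3 gives $\max_i|\tilde t_i|=O_p(\eps\sqrt{\log n})=o_p(1)$, so $\max_i|t_i|=o_p(1)$ by \eqref{loo}. Thus all $\nu_i$ and $\nu_i+t_i$ lie in $\mathcal I$ with probability tending to one. The resulting weights satisfy the Lagrange conditions for the original $G$, and by convexity they are $w^0$ and $\hat w$. \qed

\subsection*{Proof of Theorem \ref{t2}}

Write $R=E(qr^2)$. Note that $E(qr)=0$ and $E(qWr)=R$. For the counterexamples we choose a finitely supported law for $W$ with mean one, let $x$ contain $1$ and $g(W)$, and set $\tau=E(Wx)$. Then (A2) holds.

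(i) For the squared loss, $D=d_0-f>0$. For the cross entropy, $Eq=d_0-f$ and $q'=2W-f$. So $E(qq'r)=2R$ and $D=E(q^2)/(d_0-f)>0$.

(iii) Start from $W=1\pm\eta$ with equal probabilities, for a small $\eta>0$, and $x=(1,g(W))^\top$. In this base design $r=0$. Fix $K>0$, and add an atom at $L\to\infty$ of mass $\pi=K/\{L^2q(L)\}$. Adjust the two base probabilities by $O(\pi L)=o(1)$ to keep the total mass and the mean equal to one.

The assumptions give $q(L)=o(L^2)$ and $g(L)=o(L)$. Hence the atom contributes $o(1)$ to each of $d_0$, $Eq$, $E(q^2)$, $E(qxx^\top)$ and $E(qxW)$. The regression coefficient therefore tends to its base value. So $r\to0$ at the base points and $r/L\to1$ at the atom. It follows that $R\to K$ and $E(qq'r)\to0$. Thus $D$ tends to its base value minus $2K/Eq$, which is negative for large $K$.

(ii) Here $q=W^2$, $Eq=d_0$ and $E(qq'r)=2R$, so
\[
d_0^2D=(d_0-f)E(W^4)-2fR .
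\]
Since $R\le E(qW^2)=E(W^4)$ and $d_0\ge1$, we have $D\ge0$ when $f\le1/3$. If $f>1/3$, use the construction in (iii) with $1+\eta^2<3f$. Again $d_0\to1+\eta^2$ and $R\to K$, but now the atom contributes $K$ to $E(W^4)$. The limit of $d_0^2D$ is a constant plus $(1+\eta^2-3f)K$, which is negative for large $K$.

(iv) Part (iii) covers $|\alpha|<1$, so let $|\alpha|>1$ and take $g(w)=w^\alpha/\alpha$. Start from a law on three positive points with mean one. Add an atom at $L$ with mass $\pi$ defined by $\pi q(L)q'(L)^2=K^2$, so that $\pi$ is of order $L^{3\alpha-1}$. Let $L\to\infty$ if $\alpha<-1$ and $L\to0$ if $\alpha>1$. In both cases
\[
\pi\big[1+L^2+q(L)^2+q(L)\{1+L^2+g(L)^2\}\big]\to0 .
\]
Adjust the base probabilities as before.

Identify a function of $W$ with the vector in $\mathbb R^4$ of its values multiplied by $\{\Pr(W=w)q(w)\}^{1/2}$. Then $E(q\varphi\psi)$ is the Euclidean inner product $\langle\varphi,\psi\rangle$. The vectors $1$, $g$ and $W$ converge to vectors with fourth coordinate zero. Their limits are linearly independent, because $g$ is strictly convex or strictly concave. The vector $q'$ has fourth coordinate $\varsigma K$, where $\varsigma=\operatorname{sign}(1-\alpha)$.

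Let $e_0\in\mathbb R^3$ be the unit vector orthogonal to the limits of $1$ and $g$ whose inner product $\theta$ with the limit of $W$ is positive. Choose unit vectors $e$, orthogonal to $1$ and $g$, that converge to $(e_0,-\varsigma)/\sqrt2$. Add one covariate so that the components of $x$ span $e^\perp$. Then $r=\langle W,e\rangle e$, and
\[
R\to\theta^2/2,\qquad E(qq'r)=\langle W,e\rangle\langle e,q'\rangle\to C_0-\theta K/2,
\]
where $C_0$ does not depend on $K$. The limits of $d_0$, $Eq$ and $E(q^2)$ do not depend on $K$ either. So $D<0$ for large $K$ and suitable $L$. \qed

\subsection*{Proof of Theorem \ref{t3}}

(i) We look for $w_i=w_i^*(1+t_i)$ with $|t_i|\le1/2$. Put $s^*=Au(w^*)$. The constraints say that $(0^\top,-s^{*\top})^\top$ lies in the compact convex set $\{\sum w_i^*t_ia_i:|t_i|\le1/2\}$. By separation, it suffices that
\begin{equation}\label{sep}
\frac12\sum w_i^*|x_i^\top\theta+z_i^\top b|\ge\|s^*\|\qquad\text{for all }\theta\in\mathbb R^p\text{ and }\|b\|=1 .
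\end{equation}
For every real $m$, the variable $m+z_i^\top b$ has second moment $1+m^2$ and fourth moment at most $C(1+m^2)^2$. By the Paley--Zygmund inequality, its absolute value is at least $1/2$ with probability at least some $c_1>0$. Apply (F2) with the weights $w_i^*$, which sum to $n$, and with $t=\sqrt k$. With probability at least $1-e^{-k}$, the left side of \eqref{sep} is everywhere at least
\[
\tfrac14\big(c_1n-C\sqrt{p+k}\,\|w^*\|\big).
\]
The coordinates of $s^*$ are independent with sub-Gaussian norm at most $C\|u(w^*)\|\le C\|w^*\|$. So $\|s^*\|\le C\sqrt k\|w^*\|$ with probability at least $1-e^{-k}$. Since $\|w^*\|=n/\sqrt{n_*}$, \eqref{sep} holds when $p+k\le cn_*$ with $c$ small.

(ii) For $R\ge2$, let $T$ be the set of vectors $u(w)/\|w\|$ with $w\ge0$, $\sum w_i=n$ and $d(w)\ge R$. Their norms lie in $[2^{-1/2},1]$. For such $w$ and any $t>0$,
\[
|\xi^\top u(w)|\le tn+\|w\|\Big\{\sum(|\xi_i|-t)_+^2\Big\}^{1/2}+f_n\Big|\sum_U\xi_i\Big| .
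\]
Use $\|w\|\ge\sqrt{nR}$ and $E(|\xi_i|-t)_+^2\le e^{-t^2/2}$, with $t^2=2\log R$. This gives
\[
E\sup_{u\in T}|\xi^\top u|\le C\{(n/R)\log R\}^{1/2}.
\]
Take $R=C_1(n/k)\log(en/k)$. For large $C_1$, the last bound is an arbitrarily small multiple of $\sqrt k$. By (F3), with probability at least $1-2e^{-ck}$ we have $Au\ne0$ for all $u\in T$. \qed

\subsection*{Proof of Theorem \ref{t4}}

After a linear change of variables, the nonconstant covariates are independent standard normal under $P$. The first, $X$, has target mean $\Delta$, and the others have target mean $0$. Note that $d_*=\Delta e^{\Delta^2/2}$. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail.

\emph{Feasibility.} Since $\Delta\bar\Phi(\Delta)<\phi(\Delta)$, the weight
\[
W^*=1-\frac{\Delta\bar\Phi(\Delta)}{\phi(\Delta)}+\frac{\Delta}{\phi(\Delta)}\,1(X>\Delta)
\]
is bounded away from zero. It satisfies $E(W^*x)=\tau$ and $E(W^{*2})\le\max W^*\le1+\sqrt{2\pi}\,d_*<3d_*$. There is $\theta_n=o_p(1)$ such that $w_i^*=W^*(x_i)+1(\|x_i\|\le2)x_i^\top\theta_n$ satisfies \eqref{cx} exactly. With probability tending to one, $w^*$ is positive and $d(w^*)\le3d_*$. Fix a small absolute constant $c$, and put $\kappa=c/d_*$. Theorem~\ref{t3} then gives positive solutions for $k=\lfloor\kappa n\rfloor$. It also gives a bound $d(w)\le R_1$ for all nonnegative solutions, with $R_1$ free of $n$.

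\emph{A lower bound.} Let $\xi$ be as in (F4), independent of the data, and fix $m_1<\infty$. We claim that the following holds with probability tending to one, for all $m\in[3/2,m_1]$ and all $w\ge0$ with mean one:
\begin{equation}\label{low}
\Big\|\frac1n\sum w_i(X_i,\xi_i)\Big\|\ge m\quad\Longrightarrow\quad d(w)\ge c_2\,me^{m^2/2},
\end{equation}
where $c_2>0$ is absolute. Let $V_i$ be the component of $(X_i,\xi_i)$ in the direction of the weighted mean, and put $t=m-1/m\ge5m/9$. By the Cauchy--Schwarz inequality,
\[
m^{-2}\le\Big\{\frac1n\sum w_i(V_i-t)_+\Big\}^2\le d(w)\,\frac1n\sum(V_i-t)_+^2 .
\]
For a standard normal $V$, $E(V-t)_+^2\le2\phi(t)/t^3$. By the uniform law of large numbers over directions and over $t$ in a compact set, the last average is at most $4\phi(t)/t^3\le4e\phi(m)/t^3$. This proves \eqref{low}. Part (i) follows, because \eqref{cx} gives $n^{-1}\sum w_iX_i=\Delta+o_p(1)$.

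\emph{The upper bound.} Let $T$ be the compact set of vectors $u(w)$ with $w\ge0$ satisfying \eqref{cx} and $Cd_*\le d(w)\le R_1$. It depends only on the $x_i$. Suppose that $\xi^\top u(w)\ge\|\gamma\|\|u(w)\|$ for one of these vectors, and write $d=d(w)$. Since $\|\gamma\|^2/n\to\kappa$ and $N^{-1}\sum_U\xi_i\to0$,
\[
\frac1n\sum w_i\xi_i\ge\sqrt{\kappa(d-1)}-o_p(1),
\]
uniformly over $T$. So \eqref{low} applies with $m^2=\Delta^2-1+\kappa(d-1)\ge3\Delta^2/4$. It gives
\[
d/d_*\ge c_3\exp\{c\,d/(2d_*)\}
\]
for an absolute $c_3>0$. This is impossible for $d/d_*\ge C$ if $C$ is a large absolute constant. By (F4), applied given the $x_i$, the probability that some member of $T$ satisfies \eqref{cz} tends to zero. Together with the bound $R_1$, this proves (ii). \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Brookhart, M. A., Schneeweiss, S., Rothman, K. J., Glynn, R. J., Avorn, J. and St\"urmer, T. (2006). Variable selection for propensity score models. \emph{American Journal of Epidemiology}, 163, 1149--1156.

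Cardot, H., Goga, C. and Shehzad, M.-A. (2017). Calibration and partial calibration on principal components when the number of auxiliary variables is large. \emph{Statistica Sinica}, 27, 243--260.

Chauvet, G. and Goga, C. (2022). Asymptotic efficiency of the calibration estimator in a high-dimensional data setting. \emph{Journal of Statistical Planning and Inference}, 217, 177--187.

Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association}, 87, 376--382.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proceedings of the National Academy of Sciences}, 110, 14557--14562.

Garnaev, A. Yu. and Gluskin, E. D. (1984). On widths of the Euclidean ball. \emph{Soviet Mathematics Doklady}, 30, 200--204.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. \emph{Lecture Notes in Mathematics}, 1317, 84--106.

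Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Political Analysis}, 20, 25--46.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Mathematics of the USSR-Izvestiya}, 11, 317--333.

Kish, L. (1965). \emph{Survey Sampling}. Wiley.

Kobak, D., Lomond, J. and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. \emph{Journal of Machine Learning Research}, 21(169).

Kwon, Y., Kim, J. K. and Qiu, Y. (2024a). Debiased calibration estimation using generalized entropy in survey sampling. arXiv:2404.01076.

Kwon, Y., Kim, J. K. and Qiu, Y. (2024b). Generalized entropy calibration for analyzing voluntary survey data. arXiv:2412.12405.

Liao, Y., Ma, X., Neuhierl, A. and Shi, Z. (2023). Benign overfitting in economic forecasting via noise regularization. arXiv:2312.05593.

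Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. \emph{Lecture Notes in Mathematics}, 2169, 277--299.

Mendelson, S. (2015). Learning without concentration. \emph{Journal of the ACM}, 62, Article 21.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica}, 72, 219--255.

Shortreed, S. M. and Ertefaie, A. (2017). Outcome-adaptive lasso: variable selection for causal inference. \emph{Biometrics}, 73, 1111--1122.

Silva, P. L. D. N. and Skinner, C. J. (1997). Variable selection for regression estimation in finite populations. \emph{Survey Methodology}, 23, 23--32.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2014). The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

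Yang, F., Lei, H., Chen, Y. and Du, J.-H. (2026). Risk-calibrated balancing for high-dimensional causal extrapolation. arXiv:2609.34482.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{Journal of the American Statistical Association}, 110, 910--922.

\endgroup
\end{document}
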